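# Extragradient Methods for Variational Inequalities: When Must the Errors Be Summable?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the extragradient and subgradient extragradient methods, with a constant step $\tau<1/L$, for a solvable variational inequality with a monotone $L$-Lipschitz operator in a Hilbert space. For each such problem we find all the sequences of error bounds under which every inexact run converges weakly to a solution. If the solution is unique and the problem remains solvable under small constant perturbations of the operator, these are the sequences which tend to zero. For every other problem they are the summable sequences. We also prove that the distance from the iterates to the solution set tends to zero under all vanishing errors if and only if the problem is well posed. Here the solution set may be unbounded, and no regularization is used.

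**Keywords:** Extragradient method; Hilbert space; nonsummable errors; variational inequality; well-posedness

**Mathematics Subject Classification:** 47H05, 47H14, 47J25

## 1. Introduction

The extragradient method is due to Korpelevich [1], and its subgradient variant to Censor, Gibali and Reich [2]. Reich and Zaslavski [3] proved that both methods converge weakly when the computational errors are summable; see also [4, 5]. Examples in [6] show that summability cannot in general be dropped for nonexpansive mappings.

The results for nonsummable errors which are closest to ours concern approximate solutions. Zaslavski [7] showed that the extragradient method produces a good approximate solution if the errors are bounded by a small constant; see also [8], in particular for the finite-dimensional case. Le, Mordukhovich and Théra [9] estimated the asymptotic distance to the solution set for Tikhonov-regularized proximal point and Tseng methods, under a well-posedness assumption called R-continuity.

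We replace the summability assumption of [3] by a condition which is necessary and sufficient for each individual problem (Theorem 2.1). A problem either tolerates all error bounds which tend to zero, or tolerates only summable ones. If the space is finite-dimensional or the feasible set is bounded, the first case occurs exactly when the solution is unique. Our second result (Theorem 5.1) shows that the assumption of [9] makes the methods stable under small errors without regularization, and that it is also necessary for this stability.

Throughout the paper, $H\ne\{0\}$ is a real Hilbert space and $t^+=\max\{t,0\}$. For a nonempty closed convex set $D\subset H$, we write $P_D$ for the metric projection and $d(x,D)=\|x-P_D(x)\|$. The normal cone is
$$N_D(x)=\{\nu\in H:\langle \nu,c-x\rangle\le0\ \text{ for all } c\in D\}$$
if $x\in D$, and is empty otherwise. We have
$$x-P_D(x)\in N_D(P_D(x)),\quad x\in H. \tag{1.1}$$

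We use the following facts about a maximal monotone operator $B:H\to2^H$.

**(F1)** The operator $B^{-1}$ is maximal monotone, the set $B^{-1}(0)$ is closed and convex, and $I+\lambda B$ is surjective for each $\lambda>0$. If $a_i\in B(w_i)$, $w_i\to w$ weakly and $a_i\to a$ in norm, then $a\in B(w)$ [10].

**(F2)** A point of the domain of $B$ is interior to this domain if and only if $B$ is bounded on a neighborhood of the point [11, Theorem 1].

We also use Opial's lemma [10]: if $S\subset H$ is nonempty, $\lim_k\|x_k-u\|$ exists for each $u\in S$, and $S$ contains all the weak cluster points of $\{x_k\}$, then $\{x_k\}$ converges weakly to a point of $S$.

## 2. The first main result

Let $C\subset H$ be nonempty, closed and convex, let $L>0$, and let $f:H\to H$ satisfy
$$\langle f(x)-f(y),x-y\rangle\ge0,\quad x,y\in C, \tag{2.1}$$
$$\|f(x)-f(y)\|\le L\|x-y\|,\quad x,y\in H. \tag{2.2}$$
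In [3] the Lipschitz condition is written on $C$, but it is applied to iterates which may lie outside $C$. We therefore impose it on $H$, as in [2]. An operator given only on $C$ can be replaced by $f\circ P_C$.

We assume throughout that the solution set
$$S=\mathrm{SOL}(C,f)=\{u\in C:\langle f(u),c-u\rangle\ge0\ \text{ for all } c\in C\}$$
is nonempty. The operator $A=f+N_C$ is maximal monotone [12, Theorem 3], and $A^{-1}(a)=\mathrm{SOL}(C,f-a)$ for each $a\in H$.

We call the problem *stably solvable* if $\mathrm{SOL}(C,f-a)\neq\emptyset$ for all $a$ in a neighborhood of zero. By (F2), applied to $A^{-1}$, this holds if and only if
$$\bigcup_{\|a\|\le\rho}A^{-1}(a)\ \text{ is bounded for some }\rho>0. \tag{2.3}$$

Fix $\tau\in(0,L^{-1})$. For $x\in H$ put
$$Y(x)=P_C(x-\tau f(x)),\qquad Q(x)=\{w\in H:\langle x-\tau f(x)-Y(x),w-Y(x)\rangle\le0\}.$$
By (1.1), $C\subset Q(x)$. Let $\Delta=\{\Delta_k\}_{k=0}^\infty\subset[0,\infty)$. The two inexact algorithms of [3] are as follows.

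**Initialization.** Take an arbitrary $x_0\in H$.

**Iterative step (extragradient method).** Given $x_k$, find $y_k,x_{k+1}\in H$ such that
$$\|y_k-Y(x_k)\|\le\Delta_k,\qquad \|x_{k+1}-P_C(x_k-\tau f(y_k))\|\le\Delta_k.$$

**Iterative step (subgradient extragradient method).** Given $x_k$, put $y_k=Y(x_k)$ and find $x_{k+1}\in H$ such that
$$\|x_{k+1}-P_{Q(x_k)}(x_k-\tau f(y_k))\|\le\Delta_k.$$

We fix either one of the two methods. Any pair of sequences $\{x_k\},\{y_k\}$ which it can generate is called a *$\Delta$-trajectory*.

**Theorem 2.1.** *Assume (2.1), (2.2), $S\neq\emptyset$ and $\tau\in(0,L^{-1})$. For each sequence $\Delta$, the following statements are equivalent.*

*(a) For every $\Delta$-trajectory, $\{x_k\}$ and $\{y_k\}$ converge weakly to the same point of $S$.*

*(b) For every $\Delta$-trajectory, $\{x_k\}$ converges weakly.*

*(c) Either $\sum_k\Delta_k<\infty$, or the following three conditions hold: $\Delta_k\to0$, the set $S$ is a singleton, and the problem is stably solvable.*

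*Moreover, suppose that the problem is stably solvable and $\Delta_k\to0$, with $S$ not necessarily a singleton. Then every $\Delta$-trajectory is bounded, $\|x_k-y_k\|\to0$, and all the weak cluster points of $\{x_k\}$ belong to $S$.*

Theorems 2.2 and 5.2 of [3] state that the first alternative in (c) implies (a).

**Corollary 2.2.** *Assume in addition that $C$ is bounded or that $\dim H<\infty$. If the solution is unique, then (a) holds if and only if $\Delta_k\to0$. Otherwise, (a) holds if and only if $\sum_k\Delta_k<\infty$.*

**Example 2.3.** Let $H=\ell^2$ and $f(\xi)=(\xi_j/j)_{j\ge1}$. If $C$ is the closed unit ball, then $S=\{0\}$, and any errors tending to zero are allowed. If $C=H$, then again $S=\{0\}$, but $(t/j)_{j\ge1}$ is not in the range of $f$ for $t\ne0$. Hence for every nonsummable $\Delta$, some $\Delta$-trajectory fails to converge weakly.

## 3. Auxiliary results

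Put $\sigma=\tau L<1$ and $\kappa=\tau(1-\sigma^2)^{-1/2}$. Let $K(x)=C$ for the first method and $K(x)=Q(x)$ for the second. Define
$$T(x)=P_{K(x)}(x-\tau f(Y(x))),\qquad r(x)=\|x-Y(x)\|,$$
$$g(x)=\tau^{-1}(x-Y(x))+f(Y(x))-f(x).$$
The mapping $Y$ is $2$-Lipschitz and fixes each point of $S$. By (1.1) and (2.2),
$$g(x)\in A(Y(x)),\qquad \|g(x)\|\le 2\tau^{-1}r(x). \tag{3.1}$$

Since projections are nonexpansive and $\sigma<1$, every $\Delta$-trajectory satisfies
$$\|y_k-Y(x_k)\|\le\Delta_k,\qquad\|x_{k+1}-T(x_k)\|\le2\Delta_k. \tag{3.2}$$
Conversely, call a finite or infinite sequence $x_0,x_1,\dots$ *admissible* if $\|x_{k+1}-T(x_k)\|\le\Delta_k$ at each step. An infinite admissible sequence, together with $y_k=Y(x_k)$, is a $\Delta$-trajectory.

Our first lemma rests on the known interpretation of an extragradient step as a hybrid proximal extragradient step [4, 13, 14], which is expressed by (3.7) and (3.8) below.

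**Lemma 3.1.** *Let $x,x'\in H$ and $a\in A(w)$. Then*
$$(1-\sigma)r(x)\le\|x-T(x)\|\le2r(x), \tag{3.3}$$
$$\|T(x)-w\|^2\le\|x-w\|^2-(1-\sigma^2)r(x)^2-2\tau\langle a,Y(x)-w\rangle, \tag{3.4}$$
$$\|T(x)-w\|\le\|x-w\|+\kappa\|a\|, \tag{3.5}$$
$$\|T(x)-T(x')\|^2\le\|x-x'\|^2+2r(x)^2+2r(x')^2. \tag{3.6}$$

*Proof.* Write $y=Y(x)$, $z=T(x)$, $r=r(x)$, and put
$$\nu=x-\tau f(y)-z,\qquad \eta=\langle\nu,z-y\rangle.$$
Since $C\subset K(x)$, (1.1) gives $\langle\nu,z-c\rangle\ge0$ for $c\in C$. Thus $\eta\ge0$ and
$$\langle x-z,y-c\rangle\ge\tau\langle f(y),y-c\rangle-\eta,\quad c\in C. \tag{3.7}$$
We also have $z\in Q(x)$ and
$$\nu=(x-\tau f(x)-y)+\tau(f(x)-f(y))-(z-y).$$
Therefore $\eta\le\sigma r\|z-y\|-\|z-y\|^2$, and so
$$\|z-y\|^2+2\eta\le\sigma^2r^2. \tag{3.8}$$
In particular, $\|z-y\|\le\sigma r$, which gives (3.3).

Next we use the identity
$$\|q\|^2-\|p\|^2=\|q-h\|^2-\|p-h\|^2-2\langle p-q,h\rangle. \tag{3.9}$$
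With $p=x-w$, $q=z-w$ and $h=y-w$, relations (3.7)–(3.9) yield
$$\|z-w\|^2-\|x-w\|^2\le-(1-\sigma^2)r^2-2\tau\langle f(y),y-w\rangle.$$
By (2.1) and the inclusion $a-f(w)\in N_C(w)$,
$$\langle f(y),y-w\rangle\ge\langle f(w),y-w\rangle\ge\langle a,y-w\rangle.$$
This proves (3.4).

Since $\|y-w\|\le\|x-w\|+r$ and $2\tau\|a\|r-(1-\sigma^2)r^2\le\kappa^2\|a\|^2$, inequality (3.4) gives
$$\|z-w\|^2\le\|x-w\|^2+2\tau\|a\|\|x-w\|+\kappa^2\|a\|^2.$$
As $\tau\le\kappa$, we obtain (3.5).

Finally, let $y',z',\eta'$ correspond to $x'$. Add (3.7) with $c=y'$ to its counterpart for $x'$ with $c=y$. By (2.1),
$$\langle (x-z)-(x'-z'),y-y'\rangle\ge-\eta-\eta'.$$
Now (3.9) with $p=x-x'$, $q=z-z'$ and $h=y-y'$ gives
$$\|z-z'\|^2-\|x-x'\|^2\le2\|z-y\|^2+2\|z'-y'\|^2+2\eta+2\eta'.$$
Together with (3.8), this proves (3.6). □

Taking $a=0$ in (3.5), we see that $T$ fixes each point of $S$ and that $d(T(x),S)\le d(x,S)$. The next lemma provides a decrease which stays bounded away from zero however far $x$ is from $S$.

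**Lemma 3.2.** *Let $0<\tau\rho\le M$, and assume that*
$$d(w,S)\le M\quad\text{whenever } a\in A(w)\text{ and }\|a\|\le\rho. \tag{3.10}$$
*Put*
$$\gamma=\frac{(1-\sigma^2)\tau^2\rho^2}{1600M}.$$
*Then*
$$d(T(x),S)\le d(x,S)-\gamma\quad\text{whenever } d(x,S)\ge2M. \tag{3.11}$$
*If $\limsup_k\Delta_k<\gamma/2$, then every $\Delta$-trajectory satisfies $d(x_k,S)\le3M$ for all large $k$.*

*Proof.* Let $t=d(x,S)\ge2M$, $u=P_S(x)$, $z=T(x)$ and $r=r(x)$. By (F1), there are $w$ and $a\in A(w)$ such that
$$x=w+(t/\rho)a.$$
The monotonicity of $A$ gives $\langle x-w,w-u\rangle\ge0$, so that
$$\|x-w\|^2+\|w-u\|^2\le t^2.$$
In particular, $\|a\|\le\rho$. By (3.10), $\|x-w\|\ge t-M\ge t/2$. It follows that
$$\|w-u\|^2\le2Mt,\qquad\langle a,x-w\rangle=(\rho/t)\|x-w\|^2\ge\rho t/4. \tag{3.12}$$

We estimate $G=t^2-\|z-u\|^2$ in two ways. First, (3.4) applied to $0\in A(u)$ gives
$$G\ge(1-\sigma^2)r^2. \tag{3.13}$$
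Second, by (3.3), (3.4), (3.12) and the inequalities $2\tau\rho\le2M\le\sqrt{2Mt}$,
$$\begin{aligned}G&=\|x-w\|^2-\|z-w\|^2+2\langle x-z,w-u\rangle\\
&\ge2\tau\langle a,x-w\rangle-2\tau\rho r-4r\sqrt{2Mt}\\
&\ge\tau\rho t/2-5r\sqrt{2Mt}.\end{aligned}$$

If $5r\sqrt{2Mt}\le\tau\rho t/4$, then $G\ge\tau\rho t/4\ge2\gamma t$. Otherwise $r^2>\tau^2\rho^2t/(800M)$, and (3.13) again gives $G\ge2\gamma t$. Thus
$$\|z-u\|^2\le t^2-2\gamma t\le(t-\gamma)^2.$$
Since $\gamma<M<t$, this proves (3.11).

For the last assertion, choose $\beta<\gamma$ and $k_0$ such that $2\Delta_k\le\beta$ for $k\ge k_0$. For such $k$, (3.2) and (3.11) imply that
$$d(x_{k+1},S)\le\begin{cases}d(x_k,S)-(\gamma-\beta)&\text{if } d(x_k,S)\ge2M,\\ 2M+\beta&\text{otherwise.}\end{cases}$$
Hence $d(x_k,S)<2M$ for some $k\ge k_0$, and from then on the distance does not exceed $3M$. □

With nonsummable errors, the telescoping argument of [3] no longer shows that $r(x_k)\to0$. We pass instead to a limit of shifted sequences, as in the theory of asymptotic pseudotrajectories [15]. Since no compactness is available, we take limits only of the mutual distances, and control them by (3.6).

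**Lemma 3.3.** *Let $\{x_k\}$ be bounded and let $\|x_{k+1}-T(x_k)\|\to0$. Then $r(x_k)\to0$, and every weak cluster point of $\{x_k\}$ belongs to $S$.*

*Proof.* The sequences $\{r(x_k)\}$ and $\{T(x_k)\}$ are bounded. Choose $n_i\to\infty$ such that $r(x_{n_i})\to\limsup_kr(x_k)$. After a diagonal extraction, the limits
$$s_k=\lim_{i\to\infty}r(x_{n_i+k}),\qquad\mu(j,k)=\lim_{i\to\infty}\|x_{n_i+j}-x_{n_i+k}\|$$
exist for all $j,k\in\mathbb Z$. The function $\mu$ is a pseudometric on $\mathbb Z$. We must show that $s_0=0$.

For fixed $k$, replacing $T(x_{n_i+k})$ by $x_{n_i+k+1}$ changes each distance or squared distance used below by $o(1)$ as $i\to\infty$. Let $u\in S$. Summing (3.4) with $w=u$ and $a=0$, we get for each fixed $N$
$$(1-\sigma^2)\sum_{k=-N}^Nr(x_{n_i+k})^2\le\sup_n\|x_n-u\|^2+o(1).$$
Hence $\sum_{k\in\mathbb Z}s_k^2<\infty$. Put $E_m=\sum_{k<m}s_k^2$. Then both $s_m$ and $E_m$ tend to zero as $m\to-\infty$.

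By (3.3) and (3.6),
$$(1-\sigma)s_k\le\mu(k,k+1)\le2s_k, \tag{3.14}$$
$$\mu(j+1,k+1)^2\le\mu(j,k)^2+2s_j^2+2s_k^2.$$
Let $j\le m$. Applying the last inequality $l$ times, we obtain
$$\mu(j,m)^2\le\mu(j-l,m-l)^2+4E_m.$$
By (3.14), $\mu(j-l,m-l)\le2\sum_{k=j}^{m-1}s_{k-l}$, which tends to zero as $l\to\infty$. Therefore
$$\mu(j,m)\le2\sqrt{E_m}\quad\text{for all } j\le m. \tag{3.15}$$

Now fix $j\le m\le0$ and $k\in\{0,1\}$. Put $w_i=Y(x_{n_i+j})$ and $a_i=g(x_{n_i+j})\in A(w_i)$. Applying (3.5) $k-m$ times, we get
$$\|x_{n_i+k}-w_i\|\le\|x_{n_i+m}-w_i\|+(1-m)\kappa\|a_i\|+o(1).$$
Since $\|x_{n_i+j}-w_i\|\to s_j$, it follows from (3.1) that
$$\mu(j,k)\le\mu(j,m)+c_ms_j,\qquad c_m=2+2(1-m)\kappa/\tau.$$
Combining this with (3.14) and (3.15), we find that
$$(1-\sigma)s_0\le\mu(j,0)+\mu(j,1)\le4\sqrt{E_m}+2c_ms_j.$$
Let first $j\to-\infty$ and then $m\to-\infty$. We obtain $s_0=0$, that is, $r(x_k)\to0$.

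Thus $x_k-Y(x_k)\to0$ and $g(x_k)\to0$. The assertion about weak cluster points follows from (3.1) and (F1). □

The last lemma of this section shows that nonsummable errors, however small, can steer the iterates.

**Lemma 3.4.** *Assume that $\sum_k\Delta_k=\infty$, and let $u\in S$.*

*(i) Every finite admissible sequence has a longer admissible extension which ends at $u$.*

*(ii) Let $R>0$. Suppose that $a_i\in A(w_i)$, $a_i\to0$ and $\|w_i-u\|\ge R$ for all $i$. Then every finite admissible sequence has a longer admissible extension which ends at a point $x_n$ with $\|x_n-u\|\ge R/2$.*

*Proof.* Let $x_0,\dots,x_m$ be admissible and let $a\in A(w)$. For $k\ge m$, let $x_{k+1}$ be the point nearest to $w$ in the closed ball with center $T(x_k)$ and radius $\Delta_k$. This extension is admissible, and (3.5) gives
$$\|x_{k+1}-w\|\le(\|x_k-w\|+\kappa\|a\|-\Delta_k)^+. \tag{3.16}$$
By induction, for $n>m$,
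$$\|x_n-w\|\le\Big(\|x_m-w\|-\sum_{k=m}^{n-1}\Delta_k\Big)^++(n-m)\kappa\|a\|. \tag{3.17}$$
Taking $w=u$, $a=0$ and $n$ large, we obtain (i).

For (ii), we may assume by (i) that $x_m=u$. First choose $n$ with $\sum_{k=m}^{n-1}\Delta_k\ge R$. Then choose $i$ with $(n-m)\kappa\|a_i\|\le R/2$, and use the above extension with $w=w_i$. By (3.17),
$$\|x_n-w_i\|\le\|u-w_i\|-R/2.$$
Hence $\|x_n-u\|\ge R/2$. □

## 4. Proof of Theorem 2.1

We begin with the last assertion of the theorem. Let the problem be stably solvable and let $\Delta_k\to0$. By (2.3), the set $S$ is bounded and (3.10) holds for some $\rho>0$ and some $M\ge\tau\rho$. Lemma 3.2 shows that $\{x_k\}$ is bounded. By (3.2) and Lemma 3.3, its weak cluster points belong to $S$ and
$$\|x_k-y_k\|\le r(x_k)+\Delta_k\to0. \tag{4.1}$$

**(c) implies (a).** Under the second alternative in (c), we have just shown that $\{x_k\}$ is bounded and that the unique solution is its only weak cluster point. Together with (4.1), this gives (a).

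The first alternative is the case treated in [3], and we include it for completeness. By (3.2) and (3.5),
$$\|x_{k+1}-u\|\le\|x_k-u\|+2\Delta_k,\quad u\in S.$$
Hence $\{x_k\}$ is bounded and $\lim_k\|x_k-u\|$ exists for each $u\in S$. Lemma 3.3 gives (4.1) and places all the weak cluster points in $S$. Opial's lemma now yields (a).

Clearly, (a) implies (b).

**(b) implies (c).** Assume that (b) holds and that $\sum_k\Delta_k=\infty$. Fix $u\in S$. We verify the three conditions in (c).

Suppose that $S$ contains a point $u'\ne u$. Applying Lemma 3.4(i) alternately to $u$ and $u'$, we obtain an admissible sequence which takes each of these values infinitely often. This contradicts (b).

Suppose that, for some $\epsilon>0$, we have $\Delta_k\ge\epsilon$ for infinitely many $k$. Fix a unit vector $e$. Any finite admissible sequence can be extended to reach $u$. Since $T(u)=u$, it can then stay at $u$ until an index $k$ with $\Delta_k\ge\epsilon$, and continue with $x_{k+1}=u+\epsilon e$. Repeating this, we obtain an admissible sequence which takes both values $u$ and $u+\epsilon e$ infinitely often. This contradicts (b).

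Finally, suppose that the problem is not stably solvable. Then (2.3) fails, so there are $a_i\in A(w_i)$ with $a_i\to0$ and $\|w_i\|\to\infty$. Apply Lemma 3.4(ii) to tails of this sequence, successively with $R=1,2,\dots$. We obtain an unbounded admissible sequence, which cannot converge weakly. This contradiction proves Theorem 2.1. □

*Proof of Corollary 2.2.* It suffices to show that $S=\{u\}$ implies (2.3). This is clear if $C$ is bounded.

Let $\dim H<\infty$ and suppose that (2.3) fails. Then there are $a_i\in A(w_i)$ such that $a_i\to0$, $\|w_i\|\to\infty$ and $w_i/\|w_i\|$ converges to a unit vector $e$. Let $b\in A(z)$. Dividing the inequality $\langle b-a_i,z-w_i\rangle\ge0$ by $\|w_i\|$ and passing to the limit, we get $\langle b,e\rangle\le0$. Hence
$$\langle b,z-(u+e)\rangle\ge\langle b,z-u\rangle\ge0.$$
By the maximality of $A$, we have $u+e\in S$, a contradiction. □

## 5. The second main result

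If there are several solutions, nonsummable errors can prevent convergence, but the iterates may still approach the set $S$. We now determine when they do so under all vanishing errors. The set $S$ may be unbounded.

We call the problem *well posed* if
$$d(w_i,S)\to0\quad\text{whenever } a_i\in A(w_i)\text{ and } a_i\to0.$$
This is the R-continuity of $A^{-1}$ at zero which is assumed in [9]. It holds, in particular, if there are $\ell\ge\tau$ and $\rho_0>0$ such that
$$d(w,S)\le\ell\|a\|\quad\text{whenever } a\in A(w)\text{ and }\|a\|\le\rho_0. \tag{5.1}$$
Robinson [16] proved that polyhedral multifunctions in finite dimensions are locally upper Lipschitz. Hence (5.1) holds whenever $H=\mathbb R^n$, $C$ is a polyhedron and $f$ is affine.

**Theorem 5.1.** *Assume (2.1), (2.2), $S\ne\emptyset$ and $\tau\in(0,L^{-1})$. For either method, the following statements are equivalent.*

*(a) The problem is well posed.*

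*(b) For each $\epsilon>0$ there is $\delta>0$ such that $\limsup_kd(x_k,S)\le\epsilon$ for every $\Delta$ with $\limsup_k\Delta_k\le\delta$ and every $\Delta$-trajectory.*

*(c) We have $d(x_k,S)\to0$ for every $\Delta$ with $\Delta_k\to0$ and every $\Delta$-trajectory.*

*Moreover, suppose that (5.1) holds and that $\delta:=\limsup_k\Delta_k<(1-\tau^2L^2)\tau^2\rho_0/(3200\ell)$. Then every $\Delta$-trajectory satisfies*
$$\limsup_{k\to\infty}d(x_k,S)\le\frac{9600\,\ell^2}{(1-\tau^2L^2)\tau^2}\,\delta. \tag{5.2}$$

The number $\delta$ in (b) does not depend on the starting point. Corresponding conclusions hold for $\{y_k\}$, because
$$d(y_k,S)\le2d(x_k,S)+\Delta_k. \tag{5.3}$$

For comparison, under (5.1) the estimates in [9] for the regularized methods are of order $\delta/\alpha+\alpha\|P_S(0)\|$, where $\alpha$ is the regularization parameter. If $0\notin S$, the best choice of $\alpha$ gives the order $\sqrt\delta$ as $\delta\to0$, whereas (5.2) is linear in $\delta$.

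The order $\ell^2\delta/\tau^2$ in (5.2) cannot be improved. Let $H=C$ be the complex plane, and let $f(x)=\mathrm{i}x/\ell$ and $s=\tau/\ell<1$. Then (5.1) holds, and $T$ is multiplication by $1-s^2-\mathrm{i}s$, whose modulus $q$ belongs to $[1-s^2,1)$. Outward radial errors of size $\delta$ give $|x_{k+1}|=q|x_k|+\delta$. Hence $|x_k|\to\delta/(1-q)\ge\ell^2\delta/\tau^2$.

We also obtain a counterpart of Theorem 2.1 for convergence in norm.

**Corollary 5.2.** *Under the standing assumptions, let $\sum_k\Delta_k=\infty$. Then every $\Delta$-trajectory converges in norm to a solution if and only if $\Delta_k\to0$, the set $S$ is a singleton, and the problem is well posed.*

The problem on the unit ball in Example 2.3 is not well posed, as the unit coordinate vectors show. Thus weak convergence cannot be replaced by convergence in norm in Theorem 2.1.

For bounded $C$, such examples are exceptional. Kenderov's theorem [17, Chapter 2] states that a maximal monotone operator on a Hilbert space is single-valued and norm-to-norm upper semicontinuous at each point of a dense $G_\delta$ subset of the interior of its domain. If $C$ is bounded, the domain of $A^{-1}$ is $H$ [10]. Hence, for all $b$ in a dense $G_\delta$ subset of $H$, both methods applied to $f-b$ converge in norm under arbitrary errors tending to zero.

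## 6. An auxiliary result

**Lemma 6.1.** *Let $a_i\in A(w_i)$ for $i\ge1$, and let $a_i\to0$. Then there are a sequence $\Delta$ with $\Delta_k\to0$ and a $\Delta$-trajectory for which $\{w_i\}$ is a subsequence of $\{x_k\}$.*

*Proof.* Start from any $x_0$ and proceed in stages. During stage $i$, put $\Delta_k=\kappa\|a_i\|+1/i$ and use the construction from the proof of Lemma 3.4 with $w=w_i$. Inequality (3.16), which holds for any value of $\Delta_k$, gives
$$\|x_{k+1}-w_i\|\le(\|x_k-w_i\|-1/i)^+.$$
Thus $w_i$ is reached after a finite positive number of steps, and then stage $i+1$ begins. Since every stage is finite, $\Delta_k\to0$. □

## 7. Proof of Theorem 5.1

Assume (a), let $\epsilon>0$, and put $M=\epsilon/3$. By well-posedness, (3.10) holds for some $\rho\in(0,M/\tau]$. Lemma 3.2 gives (b) with $\delta=\gamma/3$.

Clearly, (b) implies (c).

If (a) fails, there are $\epsilon>0$ and $a_i\in A(w_i)$ such that $a_i\to0$ and $d(w_i,S)\ge\epsilon$ for all $i$. Lemma 6.1 then shows that (c) fails.

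To prove (5.2), put
$$\rho_1=\frac{3200\,\ell\,\delta}{(1-\sigma^2)\tau^2}.$$
By assumption, $\rho_1<\rho_0$. Let $\rho\in(\rho_1,\rho_0]$ and $M=\ell\rho\ge\tau\rho$. Then (3.10) follows from (5.1), and
$$\frac\gamma2=\frac{(1-\sigma^2)\tau^2\rho}{3200\,\ell}>\delta.$$
By Lemma 3.2, $\limsup_kd(x_k,S)\le3\ell\rho$. Letting $\rho$ decrease to $\rho_1$, we obtain (5.2). Theorem 5.1 is proved. □

*Proof of Corollary 5.2.* The three conditions are sufficient by Theorem 5.1 and (5.3).

Conversely, suppose that every $\Delta$-trajectory converges in norm to a solution. By Theorem 2.1, $\Delta_k\to0$ and $S=\{u\}$. If the problem were not well posed, the hypothesis of Lemma 3.4(ii) would hold for some $R>0$. Repeated use of that lemma would give a $\Delta$-trajectory with $\|x_k-u\|\ge R/2$ for infinitely many $k$, a contradiction. □

**Remark 7.1.** The same proofs cover the unregularized forms of the methods studied in [9]. Let $B$ be maximal monotone, let $f$ be monotone and $L$-Lipschitz on $H$, and assume that $A=f+B$ has a nonempty set of zeros $S$. For $\tau\in(0,L^{-1})$, Tseng's method [18] is given by
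$$Y(x)=(I+\tau B)^{-1}(x-\tau f(x)),\qquad T(x)=x-\tau g(x).$$
For $f=0$ it is the proximal point method.

Here $Y$ is $2$-Lipschitz and fixes each point of $S$, relation (3.1) holds, and $\|T(x)-Y(x)\|\le\sigma r(x)$. Since $x-T(x)\in\tau A(Y(x))$, Lemma 3.1 follows from (3.9) and the monotonicity of $A$, with $\eta=0$. Consequently, Theorems 2.1 and 5.1 hold for the trajectories defined by $y_k=Y(x_k)$ and $\|x_{k+1}-T(x_k)\|\le\Delta_k$. Stable solvability now means that zero is interior to the range of $A$.
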